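\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Synchronization, concurrent reads, and the cost of stability\\ in parallel merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how many processors must read the same memory
cell when two ordered sequences of $n$ elements are merged with a
fixed number of synchronization steps. Suppose that $p\leq n$
processors work in $R$ phases separated by barriers, and that each
writes $O(n/p)$ cells per phase. For stable merging, the least
possible read contention is $\Theta(1+\frac{p}{n}\,n^{1/R})$, whether
the keys are arbitrary or only $0$ and $1$. For keys $0$ and $1$
without stability, it is $\Theta(1+\frac{p}{n}(\log n)^{1/R})$. Both
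bounds are attained with $O(n/p+\log n)$ operations per processor.

The lower bound argument applies to any number of phases and
processors. It shows that merging two ordered sequences of $n$ bits
takes $\Omega(\log\log n)$ steps on an EREW PRAM. This closes a gap
left by Hagerup and Kuty{\l}owski in 1992, and proves their integer
merge algorithm optimal for every range of at least two keys.
\end{abstract}

\section{Introduction}

The parallel merge algorithm of Tr\"aff~\cite{Traff12} locates $p$
distinguished elements of each input sequence in the other sequence by
binary search, and obtains independent subproblems directly from these
\emph{cross ranks}. It runs in $O(n/p+\log n)$ operations on $p$
processors. It is stable, it needs only one synchronization step, and
it can be implemented without concurrent reads. The last two
properties, however, belong to different implementations. With one
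synchronization step, all $p$ searches begin by reading the same
cell. To avoid this the searches are pipelined, and the processors
must then proceed in lock step, as in the EREW PRAM algorithm
of~\cite{HagerupRub89}. The later algorithm of Siebert and
Tr\"aff~\cite{SiebertTraff13} needs no synchronization, but again
allows all processors to read one cell. How much concurrent reading is
unavoidable with a given number of synchronization steps, and how much
of it is due to stability?

Call the largest number of processors that read one cell between two
synchronization steps the \emph{contention}. This note shows that for
$p\leq n$ processors, a fixed number $R-1$ of synchronization steps,
and $O(n/p)$ writes per processor in each of the $R$ phases, the least
possible contention is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & stable & not necessarily stable\\
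\hline
arbitrary keys & $\Theta(1+\frac pn\, n^{1/R})$ & $\Theta(1+\frac pn\, n^{1/R})$\\
keys $0$ and $1$ & $\Theta(1+\frac pn\, n^{1/R})$ & $\Theta(1+\frac pn(\log n)^{1/R})$
\end{tabular}
\end{center}
The algorithms still take $O(n/p+\log n)$ operations per processor. In
particular, one synchronization step suffices for contention
$O(1+p/\sqrt n)$ instead of $p$. Results for merging and sorting on
the BSP model~\cite{GerbessiotisSiniolakis01,Goodrich99} are related,
but knowing the number of rounds to within a constant factor does not
determine the exponents in the table.

The closest earlier work is by Hagerup and
Kuty{\l}owski~\cite{HagerupKutylowski97}, who discovered that
stability has a cost when reads are exclusive. On the EREW PRAM they
merge integers from $\{0,\ldots,d-1\}$ in $O(\log\log n+\log d)$ steps
with linear work, whereas stable merging takes $\Theta(\log n)$ steps
already for $d=2$. Their lower bound without stability is
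$\Omega(\log\min\{n,d\})$. This matches the algorithm for $d=(\log
n)^{\Omega(1)}$, but for bits it does not even exclude constant time,
and no better bound seems to have been published. The main result of
this note is the lower bound behind the last entry of the table. It
supplies the missing $\Omega(\log\log n)$ term.

\section{The stable merge algorithm}
\label{sec:stable}

The inputs are non-decreasing arrays $A$ and $B$ of $n\geq 2$ elements
each, and the output is an array $C$ of $2n$ elements, all indexed
from $0$. An element consists of a key and satellite data, and
occupies one cell. All other cells are initially blank. A merge is
\emph{stable} if elements with equal keys keep their order, with those
from $A$ first. Logarithms are to base $2$.

A computation consists of $R$ \emph{phases} separated by
synchronization steps. In a phase, a processor reads any number of
cells, each address possibly depending on the values already read, and
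writes some cells. Writes become visible in the next phase. The
contention is the maximum, over all ordered inputs, phases and cells,
of the number of processors that read the cell in the phase. Phases
and contention are treated similarly in~\cite{Gibbons89,GMR99}.

In this section and the next, $R$ is a constant, $p\leq n$, and $w$ is
the power of two with $n/p\leq w<2n/p$. A phase is described as $O(p)$
\emph{tasks}, each with $O(w+\log n)$ operations and $O(w)$
writes. Distributing the tasks evenly over the processors does not
increase the contention.

Following~\cite{Traff12}, the cross rank $\bar x$ of $A[x]$ is the
number of elements of $B$ with a smaller key, and the cross rank $\bar
y$ of $B[y]$ is the number of elements of $A$ with a smaller or equal
key. In both arrays, index $n$ is given cross rank $n$. The difficulty
in computing cross ranks is that many searches may end at the same
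cell. It is resolved by the following observation, which holds for
both kinds of rank.

\begin{observation}
\label{obs:rank}
Let $X$ be an ordered list of $g\leq w$ keys, and $Y$ an ordered array
of at most $n$ elements. The ranks of all keys of $X$ in $Y$ can be
found in one phase by $g$ tasks with contention at most $4$. The list
$X$ is thereby divided into \emph{runs} of consecutive keys, such that
the ranks in a run are found by a single task and differ by less than
$w$.
\end{observation}

Let $\rho_e$ be the rank of $X[e]$ for $0\leq e<g$. Task $e$ performs
a binary search for $X[e]$ among only the elements $Y[tw-1-e]$,
$t\geq 1$. Since $tw-1-e<\rho_e$ is equivalent to $tw\leq\rho_e+e$,
the number of these elements that precede $X[e]$ is
\begin{displaymath}
q_e=\floor{(\rho_e+e)/w}.
\end{displaymath}
This is non-decreasing in $e$. A run is a maximal set of keys with the
same value $q$ of $q_e$. Its ranks differ by less than $w$, and lie
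strictly between $(q-1)w$ and $(q+1)w$.

If $e>0$, task $e$ also computes $q_{e-1}$, so each task learns
whether its key starts a run. If it does, the task sequentially merges
$X[e],X[e+1],\ldots$ with the part of $Y$ that has indices in
$[(q-1)w,(q+1)w)$. This gives $\min\{\rho_{e'},(q+1)w\}$ for
$e'=e,e+1,\ldots$. The task stops at the end of $X$, or when this
value plus $e'$ is at least $(q+1)w$, which happens at the first key
outside the run. Every cell of $X$ or $Y$ is read by at most two
searching tasks and at most two merging tasks, which proves the
observation.

For $R=1$ the algorithm of~\cite{SiebertTraff13} is used. Without
synchronization, it merges two arrays of total length $N$ stably on
$k$ processors, each of which performs $O(N/k+\log N)$ operations and
writes at most $\ceiling{N/k}$ elements. Its contention is at most
$k$.

Let now $R\geq 2$. By padding with sentinels $\infty$, which are
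neither stored nor output, $n$ may be taken to be a power of two. Let
$F$ be the least power of two with $F\geq\max\{w,n^{1/R}\}$, and put
\begin{displaymath}
\kappa=F/w,\qquad s_t=\max\{F,\,n/F^t\}\quad\text{for }0\leq t<R.
\end{displaymath}
Then $s_0=n$, $s_{R-1}=F$ and $s_{t-1}/s_t\leq F$. Phase $t$, for
$1\leq t<R$, computes the cross ranks of all elements whose index is a
multiple of $s_t$. These are the \emph{distinguished elements} of the
phase. For each multiple $x$ of $s_{t-1}$, those in the
\emph{interval} $[x,x')$ with $x'=x+s_{t-1}$ are split into at most
$\kappa$ \emph{groups} of at most $w$ consecutive distinguished
elements. A group has one task per element, numbered from $0$. The
steps are stated for $A$, and are carried out for $B$ at the same
time.

\begin{enumerate}
\item
In phase $1$, rank each group in $B$ by Observation~\ref{obs:rank}.
Here and in Step~\ref{step:refine}, the task that handles a run writes
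each of its cross ranks once. For the first and the last element of
the run it also writes $w$ \emph{spare copies} of the cross rank. All
of these go to cells reserved for the element and the phase.
\item
\label{step:refine}
In phase $t$, $1<t<R$, task $e$ of each group in $[x,x')$ tries to
read spare copy $e$ of $\bar x$ and of $\bar{x'}$. The cross rank of
index $n$ is known to all tasks and counts as having spare copies. Let
$Y=B[\bar x,\ldots,\bar{x'}-1]$. Cross ranks are obtained by adding
$\bar x$ to ranks in $Y$.
\begin{enumerate}
\item
If both copies are present, rank the group in $Y$ by
Observation~\ref{obs:rank}.
\item
Otherwise, task $0$ alone reads $\bar x$ and $\bar{x'}$, and ranks the
group in $Y$ by a sequential merge. The whole group forms one run.
\end{enumerate}
\item
\label{step:final}
In phase $R$, assign $\kappa$ tasks to each multiple $x<n$ of $F$. Let
$x'=x+F$, and let $y$ be the least multiple of $F$ with $y\geq\bar x$.
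Using~\cite{SiebertTraff13}, these tasks merge the following into
$C[x+\bar x,\ldots]$:
\begin{enumerate}
\item
$A[x,\ldots,\bar y-1]$ and $B[\bar x,\ldots,y-1]$, if $y<\bar{x'}$;
\item
$A[x,\ldots,x'-1]$ and $B[\bar x,\ldots,\bar{x'}-1]$, otherwise.
\end{enumerate}
\end{enumerate}

By induction over the phases, the ranks within a run differ by less
than $w$. Indeed, two consecutive distinguished elements that belong
to different runs both have spare copies. Step~\ref{step:refine}(b) is
therefore used only when $x$ and $x'$ were in the same run, so that
$Y$ has fewer than $w$ elements. This preserves the claim and bounds
the cost of that step by $O(w)$. Each of the first $R-1$ phases has
$2n/s_t=O(p)$ tasks with at most $3w$ writes each. The arrays $Y$ of
different intervals are disjoint, an interval has at most $\kappa$
groups, and a stored rank or spare copy is read by at most one task
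per group of two intervals. The contention is thus $O(\kappa)$.

Step~\ref{step:final} is a form of the partition in~\cite{Traff12}. In
the stably merged order, the next distinguished element after $A[x]$
is $B[y]$ if $y<\bar{x'}$. Otherwise it is $A[x']$, or there is
none. The subproblems therefore extend from one distinguished element
to the next, partition the input, and have at most $2F$ elements
each. A given $\bar y$ is needed in case (a) for at most one $x$,
since $\bar x\leq y<\bar{x'}$. Hence each cell is read for $O(1)$
subproblems, and the contention is again $O(\kappa)$. There are
$2\kappa n/F=O(p)$ tasks with at most $2w$ writes each. This proves:

\begin{theorem}
\label{thm:stable}
For fixed $R\geq 1$ and $p\leq n$, two ordered sequences of $n$
elements can be merged stably by $p$ processors in $R$ phases with
contention $O(1+\frac pn\,n^{1/R})$. Each processor performs
$O(n/p+\log n)$ operations and $O(n/p)$ writes.
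\end{theorem}

\section{The non-stable merge algorithm}
\label{sec:unstable}

Let all keys be $0$ or $1$, and let $A$ contain $a$ zeros. The
elements, with their satellite data, must still be permuted into $C$.
The idea is to place an element that is far from the boundary between
zeros and ones using only a rough estimate of the two boundaries. As
in Batcher's merging networks~\cite{Batcher68}, the work is divided by
residues modulo powers of two.

Block $i$ of an array consists of the indices $iw,\ldots,(i+1)w-1$.
Only complete blocks are considered, so $A$ and $B$ have at most $p$
blocks each. Let $L=\ceiling{\log p}$. For each \emph{level} $\ell$,
$0\leq\ell\leq L$, the \emph{probe} of a block is its element at
offset $\ell\bmod w$. The blocks of $A$ whose probe on level $\ell$
has key $0$ form a prefix. Their number $a_\ell$ is $\floor{a/w}$ or
$\floor{a/w}+1$. Put
\begin{displaymath}
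\alpha_\ell=\max\{0,\,a_\ell-3\cdot 2^\ell\}.
\end{displaymath}
Then $0=\alpha_L\leq\cdots\leq\alpha_0\leq\floor{a/w}$ and
$\alpha_\ell-\alpha_{\ell+1}\leq 4\cdot 2^\ell$. Moreover,
\begin{equation}
\label{eq:gap}
\alpha_\ell-\alpha_{\ell+1}\geq 3\cdot 2^\ell-1\qquad\text{if }\alpha_{\ell+1}>0.
\end{equation}

For $0\leq c<2^\ell$, \emph{class} $(\ell,c)$ consists of the
non-negative integers congruent to $c$ modulo $2^\ell$, regarded as
block numbers. Let $\alpha_\ell(c)=\ceiling{(\alpha_\ell-c)/2^\ell}$
be the number of its members below $\alpha_\ell$. It is found by
binary search among the level $\ell$ probes of this class alone: if
$u$ of them have key $0$, then $\alpha_\ell(c)=\max\{0,u-3\}$. Define
$\beta_\ell$ and $\beta_\ell(c)$ in the same way for $B$. Finally, let
$Z_\ell$ consist of the first $\alpha_\ell(c)+\beta_\ell(c)$ members
of each class $(\ell,c)$.

\begin{observation}
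\label{obs:nested}
$\emptyset=Z_L\subseteq Z_{L-1}\subseteq\cdots\subseteq
Z_0=\{0,\ldots,\alpha_0+\beta_0-1\}$.
\end{observation}

The two equalities are immediate. For the inclusions, let
$\sigma_\ell=\alpha_\ell+\beta_\ell$. The first member of class
$(\ell,c)$ outside $Z_\ell$ is
$c+2^\ell(\alpha_\ell(c)+\beta_\ell(c))$, which lies in
$[\sigma_\ell-c,\,\sigma_\ell-c+2^{\ell+1})$. Hence $Z_\ell$ contains
all non-negative integers up to $\sigma_\ell-2^\ell$, and none from
$\sigma_\ell+2^\ell$ onwards. If $Z_{\ell+1}$ is not empty, then
\eqref{eq:gap} applies to at least one of the arrays. Every member of
$Z_{\ell+1}$ is then at most
$\sigma_{\ell+1}+2^{\ell+1}-1\leq\sigma_\ell-2^\ell$, and so belongs
to $Z_\ell$.

The following three steps are independent and are performed in a
single phase.

\begin{enumerate}
\item
\label{step:zeros}
Assign a task to each class $(\ell,c)$ with $\ell<L$. It computes
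$\alpha_\ell(c)$, $\alpha_{\ell+1}(c)$, $\alpha_{\ell+1}(c+2^\ell)$,
and the same three numbers for $B$. Within its class, it copies the
blocks of $A$ numbered in $[\alpha_{\ell+1},\alpha_\ell)$ and the
blocks of $B$ numbered in $[\beta_{\ell+1},\beta_\ell)$ to the blocks
of $C$ numbered in $Z_\ell\setminus Z_{\ell+1}$.
\item
Do the same with all three arrays indexed from the right end, and with
the roles of the keys $0$ and $1$ exchanged.
\item
One more task computes $\alpha_0$, $\beta_0$, and their counterparts
from the right end. It merges the remaining elements sequentially into
the remaining part of $C$.
\end{enumerate}

Class $(\ell,c)$ is the disjoint union of the classes $(\ell+1,c)$ and
$(\ell+1,c+2^\ell)$. By Observation~\ref{obs:nested} and the
definition of the sets $Z_\ell$, a task in Step~\ref{step:zeros}
therefore has equally many source and target blocks, at most eight of
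each. Together these tasks move the first $\alpha_0$ blocks of $A$ and
the first $\beta_0$ blocks of $B$, which contain only zeros, onto a
prefix of $C$. The second step likewise fills a suffix with
ones. Fewer than $4w$ zeros and $4w$ ones remain in each input array,
and the third step puts them in between. The output is thus an ordered
permutation of the input.

There are $O(p)$ tasks. In each direction, a class is searched by at
most two tasks, and an element is a probe on at most
$\ceiling{(L+1)/w}$ levels. The contention is therefore $O(1+(\log
n)/w)$. This settles the case $R=1$, and also the case $w\geq\log n$.

Otherwise, the first $R-1$ phases are used to replicate a compressed
description of the keys. Let $\kappa=\ceiling{(\log n)^{1/R}/w}$ and
$F=\kappa w$, so that $(\log n)^{1/R}\leq F\leq 2\log n$. Let $M$ be
the largest power of two not exceeding $n/F^{R-1}$, where $n$ may be
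assumed so large that $M\geq w$. For $0\leq j<M$, let $z_j$ be the
number of zeros among $A[j],A[j+M],A[j+2M],\ldots$. The key of $A[i]$
is $0$ exactly if $\floor{i/M}<z_{i\bmod M}$. Such a table is made for
each array and each direction.

In phase $1$, $\kappa$ tasks per entry compute $z_j$ by binary search
and write $w$ copies each. In each of the phases $2,\ldots,R-1$, every
copy from the previous phase is read by $\kappa$ tasks, which again
write $w$ copies each. This yields $F^{R-1}$ copies of the table, with
contention $O(\kappa)$ and at most $MF^{R-1}/w\leq p$ tasks per table
and phase.

Phase $R$ runs the three steps above. A search on a level with $2^\ell
w\leq M$ now obtains its keys from copy number $\floor{\ell/w}\bmod
F^{R-1}$ of the table. Since $2^\ell w$ divides $M$, entry $j$ is used
on this level by only one class, and only if $\ell\equiv j\pmod
w$. The levels that use a given entry of a given copy are thus
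congruent modulo $wF^{R-1}$. There are $O(\kappa)$ of them, because
$\kappa wF^{R-1}=F^R\geq\log n$. The levels with $2^\ell w>M$ read the
input directly. They are $O(\log\log n)$ consecutive levels, and cause
contention $O(1+(\log\log n)/w)=O(\kappa)$. Altogether:

\begin{theorem}
\label{thm:unstable}
For fixed $R\geq 1$ and $p\leq n$, two ordered sequences of $n$
elements with keys $0$ and $1$ can be merged, not necessarily stably,
by $p$ processors in $R$ phases with contention
$O(1+\frac pn(\log n)^{1/R})$. Each processor performs $O(n/p+\log n)$
operations and $O(n/p)$ writes.
\end{theorem}

\section{The lower bounds}
\label{sec:lower}

Consider a deterministic algorithm for keys $0$ and $1$ with $R$
phases, contention at most $\kappa\geq 1$, and at most $w\geq 1$
writes per processor and phase. The number $R$ is now arbitrary, as
are the number of processors, the size of a cell, and the amount of
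local computation. Concurrent writes are allowed, and may be resolved
by any fixed rule. The satellite data of an element is its initial
position.

Processors and cells are both called \emph{objects}. Each object has a
\emph{view}, which records all that it could know about the input.
Initially the view of an input cell is its content, and all other
views are empty. A phase is divided into two \emph{stages}. In the
reading stage, the view of each processor is extended by the list of
the views of the cells that it reads. In the writing stage, the view
of each cell is extended by the set of pairs (name, view) of the
processors that write to it. By induction, the view of a cell
determines its content, and the view that a processor has accumulated
determines its next action.

In a reading stage a cell is said to \emph{feed} the processors that
read it, and in a writing stage a processor feeds the cells that it
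writes. On any one input, an object feeds at most $k$ others, where
$k=\kappa$ in a reading stage and $k=w$ in a writing stage.

\begin{observation}
\label{obs:spread}
The number of objects whose views differ on two given inputs grows by
a factor of at most $3k$ in a stage.
\end{observation}

If an object, and all objects that feed it on either input, have the
same old views on both inputs, then the object also has the same new
view on both. An object whose old views differ thus accounts for
itself and at most $2k$ others.

This is the standard argument for exclusive reads,
see~\cite{BeameKikKutylowski94,Snir85}, and it suffices for stable
merging (compare~\cite{HagerupKutylowski97}). Let all keys be $0$, and
then change the key of $A[n-1]$ to $1$. In the stable output, all
elements of $B$ move by one position. Hence $(9\kappa w)^R\geq n$.

Without stability, changing one input key changes only one output key,
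and this argument gives nothing. Instead, the inputs will be arranged
in a plane, according to the numbers $a$ and $b$ of zeros in $A$ and
$B$. An input cell divides this plane along a vertical or horizontal
line. The output cell $C[i]$ has key $0$ exactly if $i<a+b$, and
divides the plane along a diagonal. Sampled on a grid, a diagonal is a
staircase with many corners, and this is so for each of $\log n$ grid
spacings. It will be shown that a count of corners over all spacings
grows by only a factor $O(k)$ per stage.

To avoid borders, let $T=\mathbb{Z}_{2n}\times\mathbb{Z}_{2n}$. The
point $(u,v)$ with $0\leq u,v<2n$ stands for the input with
$a=\min\{u,2n-u\}$ and $b=\min\{v,2n-v\}$. An object \emph{cuts} a
pair of points if its views on them differ. The \emph{$s$-square} at
$x\in T$ has the vertices $x+(is,js)$ with $i,j\in\{0,1\}$. A vertex
is a \emph{corner} of an object in this square if the object cuts both
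sides that meet there. For $x$ uniformly distributed in $T$, define
\begin{itemize}
\item
$D(s)$ as the expected number of objects that cut $\{x,x+(s,0)\}$,
plus the expected number that cut $\{x,x+(0,s)\}$;
\item
$K(s)$ as the expected total number of corners, of all objects, in the
$s$-square at $x$;
\item
$G(s)=2D(s)-D(2s)$.
\end{itemize}
These numbers are finite by Observation~\ref{obs:spread}. Let $S$ be
the set of the $\floor{\log n}$ powers of two $s$ with $1\leq s\leq
n/2$. The quantity to be followed is
\begin{displaymath}
\Phi=D(1)+H,\qquad\text{where}\quad H=\sum_{s\in S}K(s)/s .
\end{displaymath}

Take three points $x_0,x_1,x_2$ at spacing $s$ in a row or column. An
object cuts this line \emph{twice} if it cuts both $\{x_0,x_1\}$ and
$\{x_1,x_2\}$. Count the cuts that an object makes in these two pairs,
and subtract one if it cuts $\{x_0,x_2\}$. The result is never
negative, and is at least $1$ if the line is cut twice. Since $T$ is
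invariant under translation, $G(s)$ is therefore at least the expected
number of objects that cut a random row twice, plus the same for a
column. In particular $G(s)\geq 0$, so $D(s)\leq sD(1)$ for every
power of two $s$. An object has no more corners in a square than cut
sides, so $K(s)\leq 2D(s)$. Consequently, for powers of two $s$,
\begin{equation}
\label{eq:basic}
\frac{K(s)}{s}\leq 2D(1),\qquad\text{and}\qquad
\sum_{s\in S}\frac{G(s)}{s}
=2\sum_{s\in S}\left(\frac{D(s)}{s}-\frac{D(2s)}{2s}\right)\leq 2D(1).
\end{equation}

\begin{figure}
\begin{center}
\begin{tabular}{c@{\hspace{2cm}}c@{\hspace{2cm}}c}
\begin{tabular}{|ccc|}\hline
P&P&Q\\ P&P&Q\\ P&P&Q\\ \hline
\end{tabular}
&
\begin{tabular}{|ccc|}\hline
P&Q&Q\\ P&U&U\\ P&U&U\\ \hline
\end{tabular}
&
\begin{tabular}{|ccc|}\hline
1&1&1\\ 0&1&1\\ 0&0&1\\ \hline
\end{tabular}
\\[5ex]
(a)&(b)&(c)
\end{tabular}
\end{center}
\caption{Three patterns on a grid, with equal symbols for equal
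  values. (a) A simple object has no corners. (b) The regions are
  rectangles, and there are two corners in the small squares and two
  in the large square. (c) The keys in an output cell can give three
  corners in the small squares and only one in the large square.}
\label{fig:grids}
\end{figure}

The spacings $s$ and $2s$ are compared on the \emph{grid} of the nine
points $x+(is,js)$, $0\leq i,j\leq 2$, identified by their positions
$(i,j)$. It has four small squares, one large square, three rows and
three columns, see Figure~\ref{fig:grids}. A \emph{region} of an
object is a maximal set of grid points on which its view is the
same. A \emph{rectangle} is a product of two intervals of $\{0,1,2\}$.
An object is \emph{simple} on the grid if it has one region, or two
regions separated by a vertical or horizontal line.

\begin{observation}
\label{obs:simple}
An object is simple if it has no corner in a small square and cuts no
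row or column twice. Hence the expected number of objects that are not
simple is at most $4K(s)+3G(s)$.
\end{observation}

Suppose that the object cuts a horizontal side of a small square. As
there is no corner, it cuts neither vertical side, and so it cuts the
opposite horizontal side. It follows that it cuts all three horizontal
sides between the same two columns. The corresponding statement holds
for vertical sides. Both kinds of cut cannot occur, since they would
meet in a small square and form a corner. The view thus depends on one
coordinate only, and changes at most once.

Now fix a stage, and let primes denote quantities after it. Call an
object \emph{tame} on the grid if, before the stage, it is simple and
so is every object that feeds it in this stage on any of the nine
inputs. An object that is not simple prevents at most $1+9k\leq 10k$
objects from being tame.

\begin{observation}
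\label{obs:tame}
After the stage, all regions of a tame object are rectangles. If in
addition the object then cuts no row or column twice, it has no more
corners in the four small squares together than in the large square.
\end{observation}

An object that is not fed keeps its regions, which are
rectangles. Consider a processor in a reading stage. On each of its
regions it either stops reading, or reads one and the same cell
next. That cell is simple, so a rectangular region is split into at
most two rectangles. The claim follows by induction on the number of
reads.

Consider next a cell in a writing stage, a grid point $z$, and a
processor that writes to the cell somewhere on the grid. This
processor is simple. The points where it makes the same contribution
to the view of the cell as at $z$ form exactly its own region
containing $z$. This is clear if it writes to the cell at $z$. If it
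does not, then it has two regions and writes to the cell precisely on
the other one. The new region of the cell containing $z$ is the
intersection of these rectangles with its old region, and so is a
rectangle.

For the second claim, let $z$ be a corner in a small square, and let
$I\times J$ be its region. Then $I\neq\{0,1,2\}$ because a horizontal
side at $z$ is cut, and $I\neq\{1\}$ because the row of $z$ is not cut
twice. Thus $I$ contains exactly one of $0$ and $2$, and exactly one
of the pairs $\{0,1\}$ and $\{1,2\}$ has one end in $I$ and the other
outside. The same holds for $J$. The region therefore determines both
the small square and $z$. It also contains exactly one vertex of the
large square, which must be a corner there. This maps the corners in
the small squares injectively to corners in the large square, as
required.

\begin{observation}
\label{obs:potential}
$\Phi'\leq 640\,k\,\Phi$.
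\end{observation}

The expected number of objects that are not tame is at most
$10k(4K(s)+3G(s))$ by Observation~\ref{obs:simple}. The expected
number that cut some row or column twice after the stage is at most
$3G'(s)$. Each of these objects has at most $16$ corners in the small
squares, and Observation~\ref{obs:tame} applies to all others. Hence
\begin{displaymath}
4K'(s)\leq K'(2s)+160k\,\bigl(4K(s)+3G(s)\bigr)+48\,G'(s).
\end{displaymath}
Division by $4s$ gives
\begin{displaymath}
\frac{K'(s)}{s}\leq\frac12\cdot\frac{K'(2s)}{2s}
+160k\,\frac{K(s)}{s}+120k\,\frac{G(s)}{s}+12\,\frac{G'(s)}{s}.
\end{displaymath}
Sum this over $s\in S$. Every term $K'(2s)/(2s)$ but the last occurs
in $H'$, and the last is at most $2D'(1)$ by~\eqref{eq:basic}. With
the second part of~\eqref{eq:basic},
\begin{displaymath}
H'\leq\tfrac12H'+160k\,H+240k\,D(1)+25\,D'(1).
\end{displaymath}
Observation~\ref{obs:spread} gives $D'(1)\leq 3kD(1)$, and therefore
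\begin{displaymath}
\Phi'=H'+D'(1)\leq 320k\,H+480k\,D(1)+51\,D'(1)\leq 320k\,H+633k\,D(1),
\end{displaymath}
which proves the observation.

Initially, adjacent points of $T$ differ in exactly one cell, so
$D(1)=2$. No view depends on both coordinates, so there are no
corners. Thus $\Phi=2$ at the start, and after $R$ phases
\begin{displaymath}
\Phi\leq 2\,(640^2\kappa w)^R\leq 2\,(2^{19}\kappa w)^R .
\end{displaymath}
On the other hand, let $s\in S$ and $x=(u,v)$ with $0\leq u,v\leq
n/2$. Such points make up at least $1/16$ of $T$. At the end, each of
the $s$ cells $C[u+v],\ldots,C[u+v+s-1]$ holds key $1$ on input $x$,
and key $0$ on both $x+(s,0)$ and $x+(0,s)$. Each of them therefore
has a corner at $x$. Hence $K(s)\geq s/16$ and $\Phi\geq\floor{\log
n}/16$.

Both arguments extend to randomized algorithms that always respect the
bounds $R$, $\kappa$ and $w$, and err with probability at most $1/4$
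on each input. The observations do not use correctness, so they hold
for every fixed outcome of the random choices. The two inputs used for
stable merging are both treated correctly for some outcome. The three
inputs just used are all treated correctly with probability at least
$1/4$, so the expected final value of $\Phi$ is at least $\floor{\log
n}/64$. In summary:

\begin{theorem}
\label{thm:lower}
Suppose that an algorithm merges all pairs of ordered sequences of $n$
elements with keys $0$ and $1$ in $R$ phases, with contention at most
$\kappa$ and at most $w$ writes per processor and phase. Then
\begin{displaymath}
(2^{19}\kappa w)^R\geq\floor{\log n}/128 ,
\end{displaymath}
even if only the keys have to be output. If the algorithm is stable,
then $(9\kappa w)^R\geq n$. Both bounds hold for any number of
processors and with concurrent writes. They also hold for randomized
algorithms that always respect $R$, $\kappa$ and $w$ and have error
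probability at most $1/4$.
\end{theorem}

\section{Applications and remarks}

For fixed $R$ and $w=O(n/p)$, Theorem~\ref{thm:lower} matches
Theorems~\ref{thm:stable} and~\ref{thm:unstable}. This gives three
entries of the table in the introduction. For the fourth, let $B$ have
the keys $1,\ldots,n$, let all keys of $A$ be $0$, and change the last
of them to $n+1$. More than $n$ output keys change, so
Observation~\ref{obs:spread} gives $(9\kappa w)^R\geq n$ without any
appeal to stability. With $O(n/p)$ writes per processor and phase,
stable merging with one synchronization step and constant contention
is thus possible exactly for $p=O(\sqrt n)$. With no synchronization
it is possible only for $p=O(1)$, whereas non-stable merging of keys
$0$ and $1$ is then possible exactly for $p=O(n/\log n)$.

A step of an EREW PRAM is a phase with $\kappa=w=1$. By
Theorem~\ref{thm:lower}, merging bits takes at least
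$\frac{1}{19}\log\log n-O(1)$ steps. Writing the output takes
$\Omega(n/p)$ steps. Together with the upper and lower bounds
of~\cite{HagerupKutylowski97} stated in the introduction, this
determines the complexity of integer merging on that model.

\begin{theorem}
\label{thm:erew}
For $2\leq d\leq n$, merging two ordered sequences of $n$ integers
from $\{0,\ldots,d-1\}$, not necessarily stably, takes
$\Theta(n/p+\log\log n+\log d)$ steps on an EREW PRAM with $p$
processors.
\end{theorem}

For a single phase, the non-stable bound of Theorem~\ref{thm:lower} is
related to a classical fact that follows from Hansel's
lemma~\cite{Hansel64}: rectangles that exactly cover a staircase
triangle of side $n$ have total side length $\Omega(n\log n)$. This
does not suffice for several phases, since a cell also conveys
information by not being written to, and the inputs on which this
happens need not form a rectangle. The corner count avoids the problem
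because it needs rectangles only on nine points at a time.

The constants in Theorems~\ref{thm:stable} and~\ref{thm:unstable}
depend on $R$, and for $R\geq 2$ both algorithms use $O(n)$ auxiliary
cells. Where their contention is constant, it is not claimed to be
one. The optimal contention of non-stable merging with a number of
distinct keys between the two extremes considered here is left open.

\end{document}
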